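# A SHORT PROOF OF THE DI PILLO–GRIPPO EXACT PENALTY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the theorem of Di Pillo and Grippo on continuously differentiable exact penalty functions, with or without barrier terms. As in the original, the problem functions are twice continuously differentiable and the linear independence constraint qualification holds on a compact reference set. The extended Mangasarian–Fromovitz condition is required on that set only to exclude spurious local minimizers. The proof keeps the slack variables and exhibits one direction that reduces both the penalty function and the constraint residual. The original hypothesis that the local solutions form finitely many isolated compact sets is not needed.

**Key words.** exact penalty functions, nonlinear programming, slack variables, constraint qualifications

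**AMS subject classifications.** 90C30, 49M37

## 1. Introduction

An exact penalty function replaces a constrained problem by one unconstrained problem in the same variables. The *nondifferentiable* functions of this kind add a norm of the constraint violation to the objective (see, e.g., [2]). The *continuously differentiable* ones insert a multiplier estimate into an augmented Lagrangian. They go back to Fletcher [10] for equalities and to Glad and Polak [11] for inequalities. Barrier terms were added in [6], and later variants can be found in [1], [4], and [12].

Di Pillo and Grippo [7] distinguished several degrees of exactness and established them for both classes. Their analysis culminates in [7, Thm. 7], on a continuously differentiable function $Z$ with barrier terms, and this is the result we take as their main theorem. For smooth data and under linear independence on a compact relaxation of the feasible set, it states that $Z$ has the same global minimizers as the constrained problem when the penalty parameter is small. Under the extended Mangasarian–Fromovitz condition on that set, local minimizers of $Z$ are also local solutions. The converse is obtained when, in addition, the local solutions form finitely many isolated compact sets.

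The proof in [7] eliminates the slack variables and then studies stationary points. It uses a block matrix identity for the gradient, a lemma comparing the growth rates of the barrier terms, the Kuhn–Tucker theorem, a lemma on isolated sets of minimizers, and three general sufficient conditions for exactness.

In this paper the slack variables are kept, and none of these tools is needed. The matrix that defines the multiplier estimate also defines a Newton-like direction toward feasibility. Along this direction the Lagrangian part of the function is constant up to second order in the residual, while the penalty term decreases. Each correspondence between minimizers then follows in a few lines. The same proof covers the function without barrier terms [7, Thm. 6], and it dispenses with the isolation hypothesis.

Several ingredients have precedents. The representation as a minimum over slack variables is the one used in [7] to define the functions. The compactness argument for global minimizers is the usual one, found in [7, Thm. 1] and in the localization principle of Dolgopolik [8]. Descent along Newton-type directions is familiar from recursive quadratic programming [5], [13], and the inequality used in § 4 is of Caristi–Ekeland type [3], [9]. The closest argument known to us is due to Xiao, Liu, and Toh [14]. For equality constraints and a different penalty function, they show that a map restoring feasibility decreases the penalty function, and they iterate it to compare local minimizers. Their construction is extended to equalities over a convex set in [15]. Our contribution is an explicit direction that does this for the functions of [7], and the short proof that results.

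Sections 2 and 3 fix the notation and the definitions. Section 4 gives an elementary condition for local minimality, and § 5 proves the main theorem. Section 6, on which the main theorem does not depend, applies the same scheme to the nondifferentiable functions of [7, Thms. 4 and 5].

## 2. Problem statement and basic notation

We consider the problem

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } g(x)\le 0,\quad h(x)=0,$$

with continuously differentiable $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$. Its feasible set is $\mathcal F$ and its set of local solutions is $\mathcal L$. A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, $g_i^+:=\max\{0,g_i\}$, and $H(x)$ is the Jacobian of $h$.

The *linear independence constraint qualification* (LICQ) holds at $x$ if the gradients of all the $h_j$ and of those $g_i$ with $g_i(x)=0$ are linearly independent. The *extended Mangasarian–Fromovitz constraint qualification* (EMFCQ) holds at $x$ if $H(x)$ has full row rank and there is a vector $\xi$ with

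$$H(x)\xi=0,\qquad \nabla g_i(x)'\xi<0\quad\text{whenever } g_i(x)\ge0 .$$

At a feasible point this is the ordinary Mangasarian–Fromovitz condition (MFCQ).

Let $\mathcal D$ be a compact set that meets $\mathcal F$. We write $f^*$ for the minimum of $f$ on $\mathcal F\cap\mathcal D$ and $\mathcal G$ for the set where it is attained. The two settings of [7] are treated together by means of the weights

$$a_0(x):=\alpha_0-\theta\|h(x)\|^2,\qquad a_i(x):=\alpha_i-\theta g_i(x),\quad i=1,\dots,m .$$

*Case I (no barrier).* Here $\theta=0$ and all $\alpha_i=1$. We put $\Omega:=\operatorname{int}\mathcal D$ and $\mathcal E:=\mathcal D$, and assume that $\mathcal G\subset\Omega$.

*Case II (barrier).* Here $\theta=1$, all $\alpha_i>0$, and $\mathcal D:=\{x: a_i(x)\ge0,\ i=0,\dots,m\}$ is assumed compact. We put $\Omega:=\mathcal E:=\{x:a_i(x)>0,\ i=0,\dots,m\}$. Then $\mathcal F\subset\Omega$, so $\mathcal G$ is the set of global solutions of (P). In [7] the weights are taken to be positive on $\operatorname{int}\mathcal D$, which means that $\Omega=\operatorname{int}\mathcal D$.

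In both cases $\Omega$ is open, $\mathcal G\subset\Omega\subseteq\mathcal E\subseteq\mathcal D$, and the weights are positive and bounded above on $\mathcal E$.

## 3. Definitions of exactness

Let $F(\cdot\,;\varepsilon)$ be a real function on $\mathcal E$ for each $\varepsilon>0$. Denote by $\mathcal G(\varepsilon)$ and $\mathcal L(\varepsilon)$ its sets of global and local minimizers on $\Omega$. The following notions are those of [7].

**Definition 1.** The function $F$ is *weakly exact* if $\mathcal G(\varepsilon)=\mathcal G$ for all sufficiently small $\varepsilon$. It is *exact* if also $\mathcal L(\varepsilon)\subseteq\mathcal L$, and *strongly exact* if also $\mathcal L(\varepsilon)=\mathcal L\cap\Omega$, for all sufficiently small $\varepsilon$.

**Definition 2.** Each of these properties holds *globally* if, in addition, for every $\varepsilon>0$ each $\hat x\in\partial\Omega$ has a neighborhood $\mathcal B$ such that $\liminf_k F(x_k;\varepsilon)>F(x;\varepsilon)$ whenever $x\in\mathcal B\cap\Omega$ and $\Omega\ni x_k\to\hat x$.

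The additional condition is clearly met if $F(\cdot\,;\varepsilon)$ tends to $+\infty$ at $\partial\Omega$.

## 4. A sufficient condition for local minimality

Let $X$ be a locally compact subset of a Euclidean space. Let $\Phi$ and $r\ge0$ be continuous on $X$, and put $M:=\{z\in X:r(z)=0\}$. Given $K>0$, we call $z\in X$ *$K$-improvable* if there are points $\tilde z\in X$ arbitrarily close to $z$ with

$$\Phi(\tilde z)<\Phi(z),\qquad \|\tilde z-z\|\le K\,\big(r(z)-r(\tilde z)\big). \tag{1}$$

In particular, such a point is not a local minimizer of $\Phi$.

**Proposition 1.** *Let $\bar z$ be a local minimizer of $\Phi$ on $M$, and let all points of $X\setminus M$ near $\bar z$ be $K$-improvable. Then $\bar z$ is a local minimizer of $\Phi$ on $X$.*

*Proof.* For small $\rho>0$ the set

$$U:=\{z\in X:\ \|z-\bar z\|+Kr(z)\le\rho\}$$

is a compact neighborhood of $\bar z$ in $X$ on which both hypotheses apply. Let $z$ minimize $\Phi$ on $U$. If $z\notin M$, take $\tilde z$ as in (1). The triangle inequality gives $\tilde z\in U$, contradicting the choice of $z$. Hence $z\in M$, and $\min_U\Phi=\Phi(z)\ge\Phi(\bar z)$. □

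## 5. Continuously differentiable exact penalty functions

Throughout this section we make the following assumption.

*Assumption (A).* The functions $f,g,h$ are twice continuously differentiable, and the LICQ holds on $\mathcal D$.

These are the hypotheses of [7, § 6], where the second derivatives enter through the gradient formulas. Let $B(x)$ be the Jacobian of $(g,h)$, fix $\gamma\ne0$, and define

$$N:=BB'+\gamma^2\operatorname{diag}(g_1^2,\dots,g_m^2,0,\dots,0),\qquad \pi=(\lambda,\mu):=-N^{-1}B\nabla f. \tag{2}$$

If $v'N(x)v=0$, then $B(x)'v=0$ and $v_i=0$ whenever $g_i(x)\neq0$, so $v=0$ by the LICQ. Thus $N^{-1}$ and the multiplier function $\pi$ are continuously differentiable near $\mathcal D$. They and their derivatives are therefore bounded on $\mathcal D$.

For $z=(x,s)\in\mathcal E\times\mathbb R^m_+$ we introduce the residual, the Lagrangian part, and the penalty term:

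$$w(z):=\big(g(x)+s,\ h(x)\big),\qquad \ell(z):=f(x)+\pi(x)'w(z),\qquad V(z):=\sum_{i=1}^m\frac{w_i(z)^2}{a_i(x)}+\frac{\|h(x)\|^2}{a_0(x)} .$$

We then set

$$\Phi(z;\varepsilon):=\ell(z)+\frac1\varepsilon V(z),\qquad F(x;\varepsilon):=\min_{s\ge0}\Phi(x,s;\varepsilon).$$

As a function of $s$, $\Phi$ is a separable, strictly convex quadratic. Its minimizer is continuous in $x$ and is given by

$$s_i(x;\varepsilon)=\max\Big\{0,\ -g_i(x)-\frac\varepsilon2a_i(x)\lambda_i(x)\Big\}. \tag{3}$$

These are the squared slack variables of [7]. Hence $F$ is the function $W$ of that paper in Case I, and the function $Z$ in Case II.

Since the weights are bounded above, $V\ge c\|w\|^2$ for some $c>0$. Combining this with $\pi'w\ge-c\|w\|^2/(2\varepsilon)-\varepsilon\|\pi\|^2/(2c)$, we obtain a constant $C_0$ such that

$$\Phi(z;\varepsilon)\ge f(x)-C_0\varepsilon+\frac{1}{2\varepsilon}V(z). \tag{4}$$

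The choice $s=-g(x)$ gives

$$F(x;\varepsilon)\le f(x)\qquad\text{for } x\in\mathcal F\cap\mathcal E. \tag{5}$$

We use the terminology of § 4 with $X:=\Omega\times\mathbb R^m_+$ and $r:=\|w\|$. Then $M=\{(x,-g(x)):x\in\mathcal F\cap\Omega\}$, and $\Phi=f$ on $M$.

**Proposition 2.** *A point $(x,s)$ is a local minimizer of $\Phi(\cdot\,;\varepsilon)$ on $X$ if and only if $x\in\mathcal L(\varepsilon)$ and $s=s(x;\varepsilon)$.*

*Proof.* Sufficiency follows from $\Phi\ge F$, with equality at $s=s(x;\varepsilon)$. Conversely, at a local minimizer $s=s(x;\varepsilon)$ by strict convexity. By continuity of (3), $F(y;\varepsilon)=\Phi(y,s(y;\varepsilon);\varepsilon)\ge F(x;\varepsilon)$ for $y$ near $x$. □

The next proposition is the central step.

**Proposition 3.** *There exist $\delta,K,\bar\varepsilon>0$ such that, for $\varepsilon\in(0,\bar\varepsilon]$, every $z\in X$ with $0<\|w(z)\|\le\delta$ is $K$-improvable for $\Phi(\cdot\,;\varepsilon)$.*

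*Proof.* Since $g_i\le\|w\|$ and $\|h\|\le\|w\|$, we can choose $\delta$ so that $\|w\|\le\delta$ implies $a_i\ge\alpha_i/2$ for $i=0,\dots,m$. The slacks $s_i=w_i-g_i$ are bounded on this region. The constants implied by $O(\cdot)$ below are therefore independent of $z$ and $\varepsilon$.

Put $v:=N^{-1}w$ and define the direction $e=(d,\sigma)$ by

$$d:=-B'v,\qquad \sigma_i:=-\gamma^2s_i^2v_i,\quad i=1,\dots,m. \tag{6}$$

Then $\|e\|=O(\|w\|)$. As $\sigma_i=0$ when $s_i=0$, we have $z+te\in X$ for small $t$.

Let a dot denote the derivative along $e$ at $z$. By (2) and the identity $g_i^2-s_i^2=(g_i-s_i)w_i$,

$$\dot f=-\nabla f'B'N^{-1}w=\pi'w,$$

$$\dot w=-BB'v+(\sigma,0)=-Nv+\gamma^2\big(((g_i^2-s_i^2)v_i)_{i\le m},\,0\big)=-w+O(\|w\|^2).$$

Since $\dot\pi$ and the $\dot a_i$ are $O(\|w\|)$, it follows that

$$\dot\ell=\pi'(w+\dot w)+\dot\pi'w=O(\|w\|^2),\qquad \dot V=-2V+O(\|w\|^3),\qquad \dot r=-\|w\|+O(\|w\|^2).$$

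After decreasing $\delta$, we have $\dot V\le-c\|w\|^2$ and $\dot r\le-\|w\|/2$. Hence, for some constant $C$,

$$\dot\Phi\le\Big(C-\frac c\varepsilon\Big)\|w\|^2,\qquad \|e\|+K\dot r\le\Big(C-\frac K2\Big)\|w\|.$$

Both bounds are negative for $K:=4C$ and $\varepsilon\le\bar\varepsilon:=c/(2C)$. Thus $\tilde z=z+te$ satisfies (1) for all small $t>0$. □

The EMFCQ serves only to bring local minimizers into the region covered by Proposition 3.

**Proposition 4.** *Suppose that the EMFCQ holds on $\mathcal D$. If $\varepsilon_k\to0$ and $z_k=(x_k,s_k)$ is a local minimizer of $\Phi(\cdot\,;\varepsilon_k)$ on $X$, then $w(z_k)\to0$.*

*Proof.* By passing to subsequences we may assume that $x_k\to\hat x\in\mathcal D$. By Proposition 2 and (3), $w(z_k)\to(g^+(\hat x),h(\hat x))$, so we must show that $\hat x$ is feasible.

Solve $H(\hat x)d=-h(\hat x)$, and add to $d$ a large multiple of $\xi$, so that $\nabla g_i(\hat x)'d<0$ whenever $g_i(\hat x)>0$. Since $\nabla_x\Phi(z_k;\varepsilon_k)=0$ and $\nabla_x\ell(z_k)$ is bounded, the quantity

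$$\nabla_xV'd=\sum_{i=1}^m\Big(\frac{2w_i}{a_i}+\frac{\theta w_i^2}{a_i^2}\Big)\nabla g_i'd+\frac{2\alpha_0}{a_0^2}\,h'Hd,$$

evaluated at $z_k$, tends to zero.

Consider the terms on the right one at a time, regarding $h=0$ as a single constraint. If the corresponding constraint holds at $\hat x$, then its residual tends to zero and its weight has a positive limit, so the term tends to zero. If the constraint is violated at $\hat x$, the term is eventually below a negative constant, by the choice of $d$ and because the weights are positive and bounded above. Hence no constraint is violated. □

We can now prove the main theorem.

**Theorem 1.** *Let Assumption (A) hold, in Case I or in Case II.*

(a) *The function $F$ is weakly exact, and $\mathcal L\cap\Omega\subseteq\mathcal L(\varepsilon)$ for all sufficiently small $\varepsilon$.*

(b) *If the EMFCQ holds on $\mathcal D$, then $F$ is strongly exact.*

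*In Case II these exactness properties hold globally.*

*Proof.* In Case II, as $x$ tends to a point of $\partial\Omega$, some $a_i$ tends to zero. Then either $w_i\ge g_i\to\alpha_i>0$ or $\|h\|^2\to\alpha_0>0$, so $V\to\infty$, and $F\to\infty$ by (4). This gives the last assertion. It also shows that $F(\cdot\,;\varepsilon)$ attains its minimum on $\mathcal E$, as it does in Case I by compactness. By (5), this minimum is at most $f^*$.

(a) We claim that, for small $\varepsilon$, every minimizer $x$ of $F$ on $\mathcal E$ satisfies $w(x,s(x;\varepsilon))=0$. Otherwise there are $\varepsilon_k\to0$ and minimizers $x_k\to\hat x\in\mathcal D$ with $w(z_k)\ne0$, where $z_k:=(x_k,s(x_k;\varepsilon_k))$. By (4),

$$f(x_k)+\frac{c}{2\varepsilon_k}\|w(z_k)\|^2\le f^*+C_0\varepsilon_k .$$

Hence $w(z_k)\to0$, the point $\hat x$ is feasible, and $f(\hat x)\le f^*$. Thus $\hat x\in\mathcal G\subset\Omega$. For large $k$, the point $z_k$ then lies in $X$, minimizes $\Phi(\cdot\,;\varepsilon_k)$ there, and is improvable by Proposition 3. This contradiction proves the claim.

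For small $\varepsilon$, every minimizer $x$ is therefore feasible and satisfies $f(x)=F(x;\varepsilon)\le f^*$. So it belongs to $\mathcal G$, and the minimum equals $f^*$. By (5), every point of $\mathcal G$ is a minimizer. Since $\mathcal G\subset\Omega$, we conclude that $\mathcal G(\varepsilon)=\mathcal G$.

Now let $\bar x\in\mathcal L\cap\Omega$ and $\varepsilon\le\bar\varepsilon$. The point $(\bar x,-g(\bar x))$ is a local minimizer of $\Phi$ on $M$, and hence on $X$ by Propositions 1 and 3. Proposition 2 gives $\bar x\in\mathcal L(\varepsilon)$.

(b) By Proposition 4, for small $\varepsilon$ every local minimizer of $\Phi$ on $X$ has $\|w\|\le\delta$, and hence $w=0$ by Proposition 3. By Proposition 2, every $x\in\mathcal L(\varepsilon)$ is then feasible, with $F(x;\varepsilon)=f(x)$. For feasible $y$ near $x$, (5) gives

$$f(x)=F(x;\varepsilon)\le F(y;\varepsilon)\le f(y).$$

Thus $\mathcal L(\varepsilon)\subseteq\mathcal L\cap\Omega$. The reverse inclusion was proved in (a). □

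Case II of Theorem 1 contains [7, Thm. 7], and Case I contains [7, Thm. 6]. In [7] the inclusion $\mathcal L\cap\Omega\subseteq\mathcal L(\varepsilon)$ is obtained under the EMFCQ and the isolation hypothesis, called (A2) there. Part (a) uses neither.

*Remark 1.* Continuous differentiability of the data would not suffice. For $f(x)=|x|^{3/2}$, $h(x)=x$, $\alpha_0=1$, and $\mathcal D=[-1,1]$, we get $F(x;\varepsilon)=-\frac12|x|^{3/2}+x^2/(\varepsilon a_0(x))$. The solution $x=0$ is not a local minimizer of $F$ for any $\varepsilon$.

*Remark 2.* The argument also covers stationary points [7, Props. 15 and 18]. By the envelope theorem, $\nabla F(x;\varepsilon)=\nabla_x\Phi(z;\varepsilon)$ at $z=(x,s(x;\varepsilon))$. At this point $\partial\Phi/\partial s_i\ge0$, with equality if $s_i>0$. So if $\nabla F(x;\varepsilon)=0$, then $\dot\Phi=0$ along (6). The proof of Proposition 4 uses only (3) and $\nabla_x\Phi=0$. Under the EMFCQ on $\mathcal D$ and for small $\varepsilon$, we therefore get $w=0$ as before. Then $\nabla_x\Phi=\nabla f+B'\pi$, $\nabla_s\Phi=\lambda$, and $s=-g$, and the relations just listed are the Kuhn–Tucker conditions.

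## 6. Nondifferentiable exact penalty functions

Short proofs based on error bounds are well known for this class (see [2]). We include it to show that the same scheme gives the remaining two theorems of [7] on specific penalty functions. Assumption (A) is now dropped. For $1\le q\le\infty$ let

$$r(x):=\Big\|\Big(\frac{g_1^+}{a_1},\dots,\frac{g_m^+}{a_m},\frac{|h_1|}{a_0},\dots,\frac{|h_p|}{a_0}\Big)\Big\|_q,\qquad F_q(x;\varepsilon):=f(x)+\frac1\varepsilon r(x).$$

This is the function $J_q$ of [7] in Case I, and $Z_q$ in Case II. We apply § 4 with $X=\Omega$ and $\Phi=F_q$. Since the weights are bounded above, $\|(g^+,h)\|=O(r)$ on $\mathcal E$.

**Proposition 5.** *If the EMFCQ holds at $\hat x\in\mathcal D$, there exist $K,\bar\varepsilon>0$ and a neighborhood of $\hat x$ in which every infeasible $x\in\Omega$ is $K$-improvable for all $\varepsilon\in(0,\bar\varepsilon]$.*

*Proof.* Near $\hat x$, put $H^\dagger:=H'(HH')^{-1}$ and $d:=-H^\dagger h+\tau r\,(I-H^\dagger H)\xi$. For $x$ close to $\hat x$, the inequality $g_i(x)\ge0$ implies $g_i(\hat x)\ge0$, so that $\nabla g_i'(I-H^\dagger H)\xi$ is below a negative constant. A large fixed $\tau$ therefore gives

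$$Hd=-h,\qquad \nabla g_i'd\le-g_i\ \text{ whenever } g_i(x)\ge0,\qquad \|d\|=O(r).$$

The weight $a_0$, and the weights $a_i$ with $g_i(x)\ge0$, have nonnegative derivatives along $d$. Working componentwise, we obtain $r(x+td)\le(1-t)r(x)+o(t)$ as $t\downarrow0$.

For small $t>0$, then, $r$ falls by at least $tr(x)/2$, while $x$ and $f$ change by at most $Ctr(x)$, with $C$ independent of $x$. This gives (1) with $K=2C$ and $\varepsilon\le1/(4C)$. □

**Theorem 2.** *In Case I or in Case II, the function $F_q$ is weakly exact if the MFCQ holds on $\mathcal G$, and strongly exact if the EMFCQ holds on $\mathcal D$. In Case II these properties hold globally.*

*Proof.* In Case II we have $r\to\infty$ at $\partial\Omega$. So the last assertion holds, and in both cases $F_q$ attains a minimum on $\mathcal E$, which is at most $f^*$.

Suppose that $\varepsilon_k\to0$ and that $x_k$ are infeasible minimizers on $\mathcal E$. Since $f(x_k)+r(x_k)/\varepsilon_k\le f^*$, a subsequence converges to a point of $\mathcal G\subset\Omega$, contradicting Proposition 5. For small $\varepsilon$ the minimizers are therefore feasible. Since $F_q=f$ on $\mathcal F\cap\mathcal E$, they form the set $\mathcal G$.

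If the EMFCQ holds on $\mathcal D$, finitely many neighborhoods from Proposition 5 cover $\mathcal D$. Hence one pair $K,\bar\varepsilon$ serves for all infeasible points of $\Omega$. For $\varepsilon\le\bar\varepsilon$, local minimizers of $F_q$ are then feasible, so they belong to $\mathcal L$. Proposition 1 gives the converse. □

## References

[1] R. Andreani, E. H. Fukuda, and P. J. S. Silva, *A Gauss–Newton approach for solving constrained optimization problems using differentiable exact penalties*, J. Optim. Theory Appl., 156 (2013), pp. 417–449.

[2] J. V. Burke, *An exact penalization viewpoint of constrained optimization*, SIAM J. Control Optim., 29 (1991), pp. 968–998.

[3] J. Caristi, *Fixed point theorems for mappings satisfying inwardness conditions*, Trans. Amer. Math. Soc., 215 (1976), pp. 241–251.

[4] G. Contaldi, G. Di Pillo, and S. Lucidi, *A continuously differentiable exact penalty function for nonlinear programming problems with unbounded feasible set*, Oper. Res. Lett., 14 (1993), pp. 153–161.

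[5] G. Di Pillo, F. Facchinei, and L. Grippo, *An RQP algorithm using a differentiable exact penalty function for inequality constrained problems*, Math. Programming, 55 (1992), pp. 49–68.

[6] G. Di Pillo and L. Grippo, *An exact penalty method with global convergence properties for nonlinear programming problems*, Math. Programming, 36 (1986), pp. 1–18.

[7] G. Di Pillo and L. Grippo, *Exact penalty functions in constrained optimization*, SIAM J. Control Optim., 27 (1989), pp. 1333–1360.

[8] M. V. Dolgopolik, *A unified approach to the global exactness of penalty and augmented Lagrangian functions I: Parametric exactness*, arXiv:1709.07073.

[9] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[10] R. Fletcher, *A class of methods for nonlinear programming with termination and convergence properties*, in Integer and Nonlinear Programming, J. Abadie, ed., North-Holland, Amsterdam, 1970, pp. 157–173.

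[11] T. Glad and E. Polak, *A multiplier method with automatic limitation of penalty growth*, Math. Programming, 17 (1979), pp. 140–155.

[12] S. Lucidi, *New results on a continuously differentiable exact penalty function*, SIAM J. Optim., 2 (1992), pp. 558–574.

[13] M. J. D. Powell and Y. Yuan, *A recursive quadratic programming algorithm that uses differentiable exact penalty functions*, Math. Programming, 35 (1986), pp. 265–278.

[14] N. Xiao, X. Liu, and K.-C. Toh, *Dissolving constraints for Riemannian optimization*, arXiv:2203.10319.

[15] N. Xiao, T. Tang, S. Wang, and K.-C. Toh, *An exact penalty approach for equality constrained optimization over a convex set*, arXiv:2505.02495.
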